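# The Quartic Law of Label Imbalance: Exact Asymptotic Geometry of Multi-Label Learning with Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label Neural Collapse is understood when all label combinations of a given size are equally frequent. When there are many labels, however, almost no combination is ever observed. We solve the unconstrained features model with the pick-all-labels loss in this regime, to leading order. The number of samples is proportional to the number $K$ of labels, label sets are sparse and random, frequencies may follow a Zipf law, and labels may be correlated through the input. An explicit convex program determines the optimal objective, the norms of the classifiers and features, and the weights with which features are synthesized from classifiers. For independent labels it reduces to the quartic equation $s(1+s)^3\propto\text{frequency}$. Squared classifier norms are then proportional to $s(1+s)$, and synthesis weights to $(1+s)^{-2}$. The classifier concentrates in $o(K)$ dimensions at the spectral edge of a reweighted label matrix, so its Gram matrix is asymptotically orthogonal to that of the simplex. For independent labels and stronger weight decay, we find a sharp frequency threshold below which labels are no longer fitted.

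## 1 Introduction

Classifiers trained on balanced single-label data exhibit Neural Collapse (NC): class means and classifier vectors align and form a simplex equiangular tight frame (ETF) (Papyan et al., 2020). The unconstrained features model (UFM) explains this geometry as a global optimum (Fang et al., 2021; Zhu et al., 2021; Mixon et al., 2022).

Li et al. (2024) extended the theory to multi-label data with the pick-all-labels (PAL) loss. If all label sets of each size have equal counts, the classifier is an ETF and each feature is a multiple of the sum of its tags' classifiers. They asked what imbalance does to this law, and suspected a form of minority collapse. Ma et al. (2026) proposed that the answer involves frequency-dependent synthesis weights and the spectrum of the label covariance.

This leaves three quantitative questions. What are the weights and norms? Which part of which spectrum governs the classifier? At what frequency does a label fail? We answer them for sparse random label sets, in the many-label regime where the sample size is comparable to the number of labels.

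**Our Contributions.**

- **An exact solution.** Theorem 4.1 gives the optimal value, the norms and the synthesis law of every global minimizer, under long-tailed imbalance and input-driven correlation.
- **Spectral condensation.** The classifier is an approximate singular vector, at the upper edge of the bulk spectrum, of a reweighted and centered label matrix. It effectively uses $o(K)$ dimensions, although $K$ are available.
- **The quartic law.** Theorem 4.2 gives closed forms for independent labels. The dependence on frequency is not a power law.
- **A sharp minority threshold.** Theorem 4.3 locates the frequency below which weight decay prevents a label from being fitted, and computes the resulting loss.

## 2 Related Works

**Neural Collapse on imbalanced datasets.** For single-label data, Fang et al. (2021) discovered minority collapse, and Hong and Ling (2023) determined its threshold for two frequency groups. Thrampoulidis et al. (2022) found the geometry under step imbalance and vanishing regularization. Dang et al. (2024) solved the model with nonnegative features. Low-rank alternatives to the ETF can arise from depth (Garrod et al., 2026). Here they arise from the labels alone.

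**Multi-label Neural Collapse under PAL.** Ma et al. (2026) bound the risk from below using the smallest eigenvalue of the centered label second-moment matrix of each multiplicity. They also state the law $h_S=C_{|S|}\sum_{k\in S}\sqrt{r_{1,k}}\,u_k$ with $u_k=w_k/\sqrt{r_{1,k}}$. The counts cancel in this formula, and its derivation assumes that an affine bound on the loss is attained. We use neither statement. Zhao et al. (2024) reduce the vanishing-regularization limit to a nuclear-norm max-margin problem. They solve it under perfect symmetry and propose a heuristic proxy otherwise. Our results give its asymptotic solution for sparse random supports (Remark 4.4).

**Semidefinite programs on sparse random graphs.** Our lower bound follows the smoothing and Lindeberg strategy of Montanari and Sen (2016). It also uses Lehner's (1999) norm formula and the bounds of Bandeira et al. (2023). Our upper bound adapts the non-backtracking-walk vectors of Srivastava and Trevisan (2018) and Banks and Trevisan (2019). In our problem the vector lengths are unknown, non-edges are also constrained, and the two bounds must match for heterogeneous degrees.

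## 3 Problem Setting

### 3.1 Basic Notation

**Data and model.** Sample $i\in[N]$ has label set $S_i\subset[K]$ and multiplicity $m_i=|S_i|$. Put $Y_{ki}=\mathbf 1\{k\in S_i\}$. The pair $(k,i)$ is *positive* if $Y_{ki}=1$ and *negative* otherwise. The classifier $W\in\mathbb R^{K\times d}$ has rows $w_k$, the features are $h_i\in\mathbb R^d$, and $d\ge K$. The objective is
$$
f(W,H)=-\frac1N\sum_i\sum_{k\in S_i}\log\operatorname{softmax}(Wh_i)_k+\frac\lambda2\big(\|W\|_F^2+\|H\|_F^2\big).
$$
Unequal penalties reduce to $\lambda=\sqrt{\lambda_W\lambda_H}$ by rescaling $W$ and $H$. Define
$$
\mu=N\lambda,\qquad \hat y_{ki}=m_i\operatorname{softmax}(Wh_i)_k,\qquad \mathcal E=Nf-\sum_i m_i\log m_i .
$$
A perfect fit would have scores $\hat y=Y$. The quantity $\mathcal E$ is the total objective in excess of the infimum of the loss.

**Vertices.** Labels and samples are the two sides of a bipartite graph with $n=K+N$ vertices. The letters $u,v$ denote vertices of either kind. Arrays indexed by $(k,i)$ are extended symmetrically, and $\sum_u$ runs over the side opposite to $v$.

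### 3.2 Assumptions

The $Y_{ki}$ are independent Bernoulli variables with deterministic means $P_{ki}$. The expected count of label $k$ is $r_k=\sum_iP_{ki}$, and $r=\min_k r_k$.

**Assumption 3.1 (Sparse, long-tailed labels).** As $K\to\infty$, we have $r\to\infty$ and $r/K\to0$. For fixed $B\ge1$ and $\alpha>1/2$,
$$
\frac1B\le\frac NK\le B,\qquad \frac1K\sum_k\Big(\frac{r_k}r\Big)^{\alpha}\le B,\qquad \frac{r_k}{BN}\le P_{ki}\le\frac{Br_k}N .
$$

**Remark 3.2.** The count $r$ may grow arbitrarily slowly. Zipf counts $r_k=\min\{N,r(K/k)^\beta\}$ are allowed for every $0\le\beta<2$. Labels are independent only given the sample. Dependence of $P_{ki}$ on $i$, for instance through latent topics, correlates them across the dataset. No low-rank structure is imposed on $P$.

Asymptotic statements about random quantities hold with probability tending to one. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on parameters declared fixed.

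## 4 Main Results

Consider the convex program in $q\in\mathbb R^{K\times N}$ and $x\in(0,\infty)^n$:
$$
\Phi=\max\ \sum_{k,i}P_{ki}q_{ki}\quad\text{subject to}\quad x_v+\sum_u\frac{P_{uv}q_{uv}^2}{x_u}\le1\ \text{ for all }v. \tag{1}
$$
The maximum is attained, and $\Phi\asymp K\sqrt r$ (Lemma C.1). Fix a maximizer and set
$$
a_v=\sum_uP_{uv}q_{uv},\qquad X_{ki}=q_{ki}(Y_{ki}-P_{ki}),\qquad R=\log\frac{N}{\mu\sqrt r}.
$$

**Theorem 4.1 (Terminal geometry).** *Suppose Assumption 3.1 holds and $0<\mu=o(\sqrt r)$. Every global minimizer of $f$ has the following properties.*

**(1) Optimal value.** $\mathcal E=(1+o(1))\,\mu R\Phi$.

**(2) Norm law.**
$$
\sum_k\big|\|w_k\|^2-Ra_k\big|+\sum_i\big|\|h_i\|^2-Ra_i\big|=o(R\Phi).
$$

**(3) Weighted synthesis and self-duality.**
$$
\sum_i\Big\|h_i-\sum_kX_{ki}w_k\Big\|+\sum_k\Big\|w_k-\sum_iX_{ki}h_i\Big\|=o\big(K\sqrt R\,r^{1/4}\big).
$$

**(4) Spectral condensation.** *There is an orthogonal projection $\Lambda$ of rank $o(K)$ with $\|W-\Lambda W\|_F=o(\|W\|_F)$. Consequently, for $\Pi=I-\mathbf 1\mathbf 1^\top/K$,*
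$$
\frac{\langle WW^\top,\Pi\rangle}{\|WW^\top\|_F\,\|\Pi\|_F}\to0 .
$$
*If also $r/\log^4K\to\infty$, then $\|X\|_{\rm op}\to1$, and $\Lambda$ can be taken to project onto left singular vectors of $X$ with singular values $1+o(1)$.*

We have $\sum_ka_k=\sum_ia_i=\Phi$ and $a_v\gtrsim\sqrt r$. Statements (2) and (3) therefore hold with vanishing relative error for all but $o(K)$ labels and samples. Statement (4) applies even to independent, equally likely labels, whose population covariance is isotropic.

Now let $P_{ki}=r_k/N$, so that labels are independent. For a fixed parameter $\nu\ge0$, let $\tau>0$ and $s_k>0$ be the unique solution of
$$
\frac{s_k}{1+s_k}\max\{\nu,1+s_k\}^4=\frac{r_k}\tau,\qquad \sum_ks_k^2=N. \tag{2}
$$
Put
$$
b=\sqrt{\tau\Big(1+\frac1N\sum_ks_k\Big)},\qquad q_{ki}=q_k=\frac1{b\max\{\nu,1+s_k\}^2},\qquad a_k=\frac\tau b\,s_k(1+s_k),\qquad a_i=b. \tag{3}
$$

**Theorem 4.2 (The quartic law).** *In the setting of Theorem 4.1 with independent labels, statements (1)–(4) hold with the quantities in equation (3) at $\nu=0$, and $\Phi=Nb$. That is, $s_k(1+s_k)^3=r_k/\tau$, and up to the errors in Theorem 4.1,*
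$$
\|w_k\|^2\approx\frac{R\tau}b\,s_k(1+s_k),\qquad \|h_i\|^2\approx Rb,\qquad h_i\approx\frac1b\sum_k\frac{\mathbf 1\{k\in S_i\}-r_k/N}{(1+s_k)^2}\,w_k .
$$

When $s_k$ is small, squared norms are proportional to $r_k$ and the tags have equal weights. When $s_k$ is large, squared norms are proportional to $\sqrt{r_k}$ and weights to $1/\sqrt{r_k}$.

For example, let $N=K$, and let half the labels be $56$ times as frequent as the rest. Then $s_k\in\{7/5,1/5\}$. The frequent labels have $14$ times the squared norm of the rare ones, and one quarter of their weight.

Positive values of $\nu$ describe weight decay $\mu$ of order $\sqrt r$.

**Theorem 4.3 (Minority threshold).** *Suppose Assumption 3.1 holds with independent labels. Fix $\nu,c>0$, set $\mu=b\nu^2$, and assume that $1+s_k\ge(1+c)\nu$ for at least $cK$ labels. Define*
$$
r_\star=\tau\nu^3(\nu-1),\qquad
\zeta_k=\begin{cases}1,&r_k\ge r_\star,\\ \big(\nu-(\nu-1)r_k/r_\star\big)^{-2},&r_k<r_\star.\end{cases}
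$$
*Every global minimizer satisfies statements (3) and (4) of Theorem 4.1, with the weights in equation (3). Moreover, for every deterministic set $J$ of labels with $\max_{k\in J}r_k=O(r)$,*
$$
\sum_{k\in J}\|w_k\|^2=R\sum_{k\in J}a_k+o(RK\sqrt r),\qquad
\sum_{k\in J}\sum_{i:\,k\in S_i}\log\frac1{\hat y_{ki}}=R\sum_{k\in J}r_k(1-\zeta_k)+o(RKr).
$$

Here $R=\log(N/r)+O(1)$. Above $r_\star$, the average log-loss on true labels is $o(R)$. A group of order $K$ labels with a common count below $r_\star$ receives, on its own training samples, scores with geometric mean $(r/N)^{1-\zeta_k+o(1)}$.

**Remark 4.4 (The max-margin limit).** The problem of Zhao et al. (2024) minimizes $\|Z\|_*$ subject to the positive entries of each column being equal and exceeding the negative entries by at least $1$. By Lemma B.1, a solution has $\|Z\|_*\le(1+o(1))\Phi$. The balanced factorization of $RZ$ then has $\mathcal E\le(1+o(1))\mu R\Phi$. Our proofs use only this near-optimality. Hence $\|Z\|_*=(1+o(1))\Phi$, and the factors obey Theorem 4.1.

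The theorems follow from Lemmas B.1 and B.2. Complete proofs are in Appendices B and C.

## 5 Conclusion and Future Perspectives

### 5.1 Summary of Key Contributions

With many sparse labels, additive structure survives and the simplex does not. Features are centered sums of classifiers, with weights given by program (1). The same weights define the matrix at whose spectral edge the classifier condenses.

### 5.2 Limitations and Future Work

The results are leading-order statements about minimizers. They give no rates, and they allow $o(K)$ exceptional labels, which may include the most frequent ones. The model assumes conditionally independent labels and a growing mean multiplicity. It therefore does not cover the small-multiplicity setting in which Li et al. posed their conjecture. That setting, the precise order of the effective rank, and the training dynamics are not addressed here.

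## A Proof Sketches

**(I) Lower bound.** The constraint in (1) makes $X$ act as a contraction on families of vectors of bounded length. The entries of $X$ are nonnegative on positive pairs and negative elsewhere. Logits that fit the labels therefore have inner product at least about $R\Phi$ with $X$. This forces $\|W\|_F^2+\|H\|_F^2\ge(2-o(1))R\Phi$.

**(II) Upper bound.** The optimality conditions of (1) define a Markov chain on labels and samples. Sums over self-avoiding paths, weighted according to this chain, give vectors that attain the bound.

**(III) Geometry.** Since the bounds match, every inequality in (I) is nearly an equality. This yields the structural statements.

## B Proofs of the Main Results

Put $\sigma_k=(r_k/r)^{1/4}$ for labels and $\sigma_i=1$ for samples. Call positive arrays $(q,x,a)$ an *admissible profile* if
$$
\begin{aligned}
&\text{(P1)}\quad x_v+\sum_uP_{uv}q_{uv}^2/x_u=1,\\
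&\text{(P2)}\quad a_vx_v^2=\sum_uP_{uv}q_{uv}^2a_u,\\
&\text{(P3)}\quad \max\{\zeta_{uv},\mu q_{uv}\}=1,\quad\text{where }\zeta_{uv}:=q_{uv}(a_u/x_v+a_v/x_u),\\
&\text{(P4)}\quad a_v\asymp\sigma_v^2\sqrt r,\qquad x_v\asymp1/\sigma_v,\qquad q_{ki}\asymp r_k^{-1/2}.
\end{aligned}
$$
Lemmas C.1 and C.2 show that the profiles in all three theorems are admissible. Fix an admissible profile. Sums without indices run over pairs $(k,i)$, with entrywise products. Let $\Phi=\sum Pq$ and $\hat a_v=\sum_uq_{uv}Y_{uv}$. Let $A$ be the symmetric $n\times n$ matrix with off-diagonal blocks $X,X^\top$ and zero diagonal blocks.

**Basic estimates.** Conditions (P1)–(P4) and Assumption 3.1 give
$$
\sum_uP_{uv}q_{uv}\zeta_{uv}=a_v,\quad \mathbb E\hat a_v\asymp\sigma_v^2\sqrt r,\quad \operatorname{Var}\hat a_v\le1,\quad \Phi\asymp n\sqrt r,\quad \mu\lesssim\sqrt r,\quad R\to\infty. \tag{4}
$$
For $D\ge1$, the moment assumption and the variance bound give
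$$
\sum_{v:\,\sigma_v>D}\sigma_v^2\lesssim nD^{2-4\alpha},\qquad \sum_v|\hat a_v-\mathbb E\hat a_v|=o(\Phi). \tag{5}
$$
In particular, the sum of $\hat a_v$ over any set of $o(n)$ vertices, even a random one, is $o(\Phi)$.

**Counting rule.** We have $|A_{uv}|\lesssim r^{-1/2}$ and $\mathbb EA_{uv}^2\lesssim1/n$. Fix a connected graph with $p$ vertices and $p'$ edges, with edge multiplicities $j_e\ge2$. Summing over its embeddings gives
$$
\sum\prod_e\mathbb E|A_e|^{j_e}\lesssim n^{p-p'}\,r^{-\sum_e(j_e-2)/2}. \tag{6}
$$
This is $O(1)$ if the graph has a cycle, and $o(n)$ if some $j_e\ge3$. The bound persists if factors $A_e^2$ are replaced by their means. A product containing an edge of multiplicity one has mean zero.

**Lemma B.1 (Upper bound).** *For each fixed small $\varepsilon>0$ there is a matrix $Z$ with $Z=\zeta$ on positive pairs, $Z\le\varepsilon$ on negative pairs, and*
$$
\|Z\|_*\le\tfrac12\sum_va_v+O(\varepsilon\Phi).
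$$
*Consequently $\min\mathcal E\le(1+o(1))\mu R\Phi$.*

*Proof.* Fix an integer $L\ge1/\varepsilon$, and then $D\ge1$ with $LD^{2-4\alpha}\le\varepsilon$. Call $v$ *light* if $\sigma_v\le D$. All samples are light. Constants in applications of (6) may depend on $L$ and $D$. Constants multiplying $\varepsilon$ do not.

**Step 1: path vectors.** Set
$$
c_{vu}=\frac{q_{uv}}{x_v}\sqrt{\frac{a_u}{a_v}},\qquad T_{vu}=c_{vu}(Y_{uv}-P_{uv}).
$$
By (P2)–(P4),
$$
\sum_uP_{uv}c_{vu}^2=1,\qquad \sqrt{a_ua_v}\,(c_{uv}+c_{vu})=\zeta_{uv},\qquad P_{uv}c_{vu}^2\lesssim\sigma_u^2/n. \tag{7}
$$
On light pairs, $T_{vu}$ is a bounded multiple of $A_{vu}$, and $P_{uv}\to0$ uniformly. By (5) and (7), every light $v$ satisfies
$$
1-O(\varepsilon/L)\le\sum_{u\text{ light}}\mathbb ET_{vu}^2\le1, \tag{8}
$$
even if a bounded number of vertices is omitted from the sum.

For a self-avoiding path $\omega$ of light vertices, let $T(\omega)$ be the product of $T$ along its directed steps, with empty product $1$. Define
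$$
F_{vu}=L^{-1/2}\sum_{\omega:\,v\to u,\ |\omega|<L}T(\omega),
$$
where $|\omega|$ is the number of edges.

**Step 2: their Gram matrix.** The entry $(FF^\top)_{uv}$ is a sum over pairs of paths, starting at $u$ and $v$, with a common endpoint. If their union is a tree, they meet at a first vertex and then share a tail $\pi$. Their initial parts form a self-avoiding path $\omega$ from $u$ to $v$, and the tail contributes $T(\pi)^2$.

Define $\Gamma$ by keeping only these pairs and replacing $T(\pi)^2$ by its mean. We claim that
$$
\mathbb E\|FF^\top-\Gamma\|_F^2=o(n). \tag{9}
$$
The squared Frobenius norm of the discarded part expands into connected graphs containing a cycle. Its mean is $O(1)$ by (6).

The rest of the error consists of terms with a factor $T(\pi)^2-\mathbb ET(\pi)^2$. The product of two such terms, indexed by $(\omega,\pi)$ and $(\omega',\pi')$, has mean zero unless $\pi$ shares an edge with $\omega'\cup\pi'$. A shared edge has multiplicity at least three, so (6) gives $o(n)$. This proves (9).

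By (8), the tails of any given length have total mean weight between $1-O(\varepsilon)$ and $1$. Hence $\Gamma_{vv}\le1$. If $\omega$ is a single edge, the tail starts at either end and has one of $L-1$ lengths. Using (7), we obtain
$$
\sqrt{a_ka_i}\,\Gamma_{ki}=\zeta'_{ki}(Y_{ki}-P_{ki})+\Xi_{ki},\qquad (1-O(\varepsilon))\zeta_{ki}\le\zeta'_{ki}\le\zeta_{ki}. \tag{10}
$$
Here $\Xi_{ki}$ is a sum of products $\prod_{e\in\omega}A_e$ over self-avoiding paths from $k$ to $i$ with $2\le|\omega|<2L$. Its coefficients are deterministic and $O(\sqrt r)$.

Four such paths either coincide or have a cycle in their union. Thus (6) gives
$$
\mathbb E\sum\Xi^4\lesssim r^2(nr^{-2}+1)=o(nr).
$$
So the entries with $|\Xi_{ki}|>\varepsilon$ have squared sum $o(nr)$.

**Step 3: corrections.** Start from the matrix $\sqrt{a_ka_i}\,(FF^\top)_{ki}$ on light rows. Its nuclear norm is at most
$$
\tfrac12\sum_va_v(FF^\top)_{vv}\le\tfrac12\sum_va_v+o(\Phi),
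$$
by (9) and Cauchy–Schwarz. Replace it by (10), and remove the terms $\Xi_{ki}$ of modulus above $\varepsilon$. Both changes have Frobenius norm $o(\sqrt{nr})$, and hence nuclear norm $o(\Phi)$.

Now entries at negative pairs are at most $\varepsilon$, and entries at positive pairs are $\zeta+O(\varepsilon)$. Correct the latter to $\zeta$, and fill the non-light rows with $\zeta Y$. The nuclear norm is at most the sum of the row norms, and $\mathbb E\big|(\sum_iY_{ki})^{1/2}-\sqrt{r_k}\big|\le1$. By (5), these last changes cost $O(\varepsilon\Phi)$. This defines $Z$.

**Step 4: the objective.** Put $R'=R/(1-\varepsilon)$. As $d\ge K$, we can write $R'Z=WH$ with $\|W\|_F^2=\|H\|_F^2=R'\|Z\|_*$. The softmax denominator of sample $i$ is at most $e^{R'}(m_i+Ke^{-R})$. Therefore
$$
\mathcal E\le R'\sum Y(1-\zeta)+NKe^{-R}+\mu R'\|Z\|_* .
$$
The middle term is $K\mu\sqrt r=O(\mu\Phi)$. By (P3), $1-\zeta=\mu q(1-\zeta)$. So (4) and Chebyshev's inequality give
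$$
\sum Y(1-\zeta)=\mu\Big(\Phi-\tfrac12\sum_va_v+o(\Phi)\Big).
$$
Hence $\mathcal E\le(1+O(\varepsilon))\mu R\Phi$, and $\varepsilon$ was arbitrary. ∎

For the next lemma, let $\Theta$ be the matrix with rows $\theta_k=w_k/\sqrt R$ and $\theta_i=h_i/\sqrt R$. Put
$$
g=1+\frac{\log\hat y}R,\qquad \gamma=\min\{g,1\},\qquad q^*=\min\{2q,1/\mu\},\qquad a_v^\gamma=\sum_uq_{uv}Y_{uv}\gamma_{uv}.
$$
Samples with $m_i=0$ are omitted from expressions involving $g$ or $\gamma$. Note that $q^*\ge q$, and that $g_{ki}-\langle\theta_k,\theta_i\rangle$ depends only on $i$.

**Lemma B.2 (Lower bound and structure).** *If $\mathcal E(W,H)\le(1+o(1))\mu R\Phi$, then:*

1. *$\mathcal E\ge(1-o(1))\mu R\Phi$ and $\sum Y(q^*-q)(1-\gamma)=o(\Phi)$.*
2. *$\sum_v\|\theta_v-(A\Theta)_v\|=o(nr^{1/4})$.*
3. *$\sum_v\big|\|\theta_v\|^2-a_v^\gamma\big|=o(\Phi)$.*
4. *$\Theta$ is within $o(\sqrt\Phi)$, in Frobenius norm, of a matrix of rank $o(n)$. If $r/\log^4n\to\infty$, then $\|A\|_{\rm op}\le1+o(1)$, and that matrix can be taken to be the projection of $\Theta$ onto eigenvectors of $A$ with eigenvalues $1+o(1)$.*

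*Proof.* **Step 1: consequences of a small loss.** Let $\varphi(t)=e^t-1-t\ge0$. Since $\sum_k\hat y_{ki}=m_i$,
$$
\mathcal E=\sum Y\varphi(\log\hat y)+\sum(1-Y)\hat y+\tfrac12\mu R\|\Theta\|_F^2 .
$$
Each of the three terms is therefore $O(\mu R\Phi)$. From $\varphi(t)\ge(-t)_+-1$ and $\mu q^*\le1$ we get
$$
\frac{\mathcal E}{\mu R}\ge\sum Yq^*(1-\gamma)+\tfrac12\|\Theta\|_F^2-O(\Phi/R). \tag{11}
$$
Next, use $t_+\le\sqrt{2\varphi(t)}$, $\mu q\le1$ and Cauchy–Schwarz. Together with (11), these give
$$
\sum Yq(g-\gamma)=O(\Phi/\sqrt R),\qquad \sum Yq(|g|+|\gamma|)=O(\Phi). \tag{12}
$$
On negative pairs, $Rg_+\le\log(1+e^R\hat y)$, and the numbers $e^R\hat y$ sum to $O(Rn^2)$. Jensen's inequality gives
$$
\sum(1-Y)g_+\lesssim n^2\,\frac{\log R}R. \tag{13}
$$

**Step 2: trimming.** Let $D\to\infty$ so slowly that $D^4r/n\to0$ and $D^2\log R/R\to0$, and that $D$ times the $o(n)$ term in Lemma C.3(ii) is still $o(n)$. Define
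$$
U=\{k:\ \sigma_k\le D,\ \|\theta_k\|^2\le D\sqrt r\},
$$
$$
V=\Big\{i:\ \|\theta_i\|^2\le D\sqrt r,\ \ |\hat a_i-\mathbb E\hat a_i|\le r^{1/4},\ \ \Big|\sum_{k\in U}X_{ki}\Big|\le r^{1/4}\Big\}.
$$
These sets omit $o(n)$ vertices, by Markov's inequality and Lemma C.3(i) applied to $\mathbf 1_U$. Every $i\in V$ has $m_i\ge1$ and $\sum_k|X_{ki}|\lesssim\sqrt r$. The argument below is unaffected if $o(n)$ further samples are removed from $V$.

Obtain $\tilde\Theta$ from $\Theta$ by centering the rows in $U$ at their mean, keeping the rows in $V$, and setting all other rows to zero. This is an orthogonal projection of $\Theta$. Its rows have squared norm at most $4D\sqrt r$.

On $U\times V$ put $Q_{ki}=X_{ki}-|U|^{-1}\sum_{l\in U}X_{li}$. There $|X_{ki}|\gtrsim\sqrt r/n$, so $Q=(1+o(1))X$ uniformly. Thus $Q=(1+o(1))q$ on positive pairs, and $\sqrt r/n\lesssim-Q\lesssim D^2\sqrt r/n$ on negative pairs.

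Put $\Delta=Qg-qY\gamma$ on $U\times V$. By (12) and (13), the negative parts of its entries sum to $o(\Phi)$. The columns of $Q$ sum to zero, so
$$
\tfrac12\langle\tilde\Theta,A\tilde\Theta\rangle=\sum_{U\times V}Qg=\sum_{U\times V}qY\gamma+\sum|\Delta|+o(\Phi). \tag{14}
$$

**Step 3: the value.** By (5), $\sum_{U\times V}qY=\Phi+o(\Phi)$. Combining (11), (14) and Pythagoras' identity gives
$$
\frac{\mathcal E}{\mu R}-\Phi\ge\sum Y(q^*-q\mathbf 1_{U\times V})(1-\gamma)+\sum|\Delta|+\tfrac12\|\Theta-\tilde\Theta\|_F^2+\tfrac12\langle\tilde\Theta,(I-A)\tilde\Theta\rangle-o(\Phi). \tag{15}
$$
The first three terms on the right are nonnegative. The fourth is at least $-o(\Phi)$, by Lemma C.3(ii). The left side is at most $o(\Phi)$. So **all four terms are $o(\Phi)$**, which proves part 1. It also follows that pairs outside $U\times V$ contribute $o(\Phi)$ to $\sum qY|\gamma|$.

**Step 4: synthesis.** Let $\rho=(A-I)\tilde\Theta$. Let $E$ have rows $\rho_v/\|\rho_v\|$, or zero where $\rho_v=0$. Lemma C.3(i) gives $|\langle E,(I-A)E\rangle|\lesssim n$. For fixed $t\in(0,1)$, apply Lemma C.3(ii) to $\tilde\Theta+tr^{1/4}E$. This gives
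$$
2tr^{1/4}\sum_v\|\rho_v\|\le o(\Phi)+O(t^2n\sqrt r).
$$
As $t$ is arbitrary, $\sum_v\|\rho_v\|=o(nr^{1/4})$. Applying Lemma C.3(i) to $\Theta-\tilde\Theta$ now proves part 2.

**Step 5: norms.** Let $\bar g_i$ be the mean of $g_{ki}$ over $k\in U$. For $i\in V$ and $k\in U$,
$$
\langle\tilde\theta_i,(A\tilde\Theta)_i\rangle=\sum_{l\in U}Q_{li}g_{li},\qquad
\langle\tilde\theta_k,(A\tilde\Theta)_k\rangle=\sum_{j\in V}X_{kj}(g_{kj}-\bar g_j).
$$
In $U\times V$, we have $|g|\lesssim n|\Delta|/\sqrt r$ on negative pairs and $|g|\lesssim D^2\sqrt r\,q|g|$ on positive pairs. Hence $\sum_{i\in V}|\bar g_i|=o(n)+O(D^2r)=o(n)$, and so $\sum_{U\times V}|X_{ki}\bar g_i|=o(\Phi)$. Since $X=(1+o(1))Q$ and $\sum|Qg|=O(\Phi)$, we conclude that
$$
\sum_v\big|\langle\tilde\theta_v,(A\tilde\Theta)_v\rangle-a_v^\gamma\big|=o(\Phi). \tag{16}
$$
By Step 4 and Markov's inequality, $|\langle\tilde\theta_v,\rho_v\rangle|=o(\sqrt r)$ uniformly outside a set of $o(n)$ vertices. On that set use $a_v^\gamma\le\hat a_v$ and (5). This yields
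$$
\sum_v\big(a_v^\gamma-\|\tilde\theta_v\|^2\big)_+=o(\Phi).
$$
The signed sum of these differences is $o(\Phi)$, by (15) and (16). Their absolute sum is therefore $o(\Phi)$. Since $\|\Theta-\tilde\Theta\|_F^2=o(\Phi)$, part 3 follows.

**Step 6: condensation.** By part 2, deleting $o(n)$ rows of $A-I$ leaves a matrix $M$ with $\|M\Theta\|_F=o(\sqrt\Phi)$. Let $\varepsilon\to0$ slowly enough. By Lemma C.3(iii) and interlacing, the eigenvectors of $M^\top M$ with eigenvalues below $\varepsilon^2$ span $o(n)$ dimensions. The component of $\Theta$ orthogonal to them has norm at most $\|M\Theta\|_F/\varepsilon=o(\sqrt\Phi)$.

If $r/\log^4n\to\infty$, Lemma D.1(b) gives $\|A\|_{\rm op}\le1+o(1)$. Then (15) gives $\langle\Theta,(I-A)\Theta\rangle=o(\Phi)$. So the component of $\Theta$ on eigenvalues below $1-\varepsilon$ has squared norm $o(\Phi)$. By Lemma C.3(iii), only $o(n)$ eigenvalues remain. ∎

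**Proof of Theorems 4.1 and 4.2.** By Lemma B.1, Lemma B.2 applies to every global minimizer. This gives statements (1) and (3).

Here $\zeta\equiv1$, so $a_v=\mathbb E\hat a_v$. Also $q^*=2q$ for large $K$. Part 1 of Lemma B.2 thus gives $\sum_v|a_v^\gamma-\hat a_v|=o(\Phi)$. Part 3 and (5) then give statement (2).

In particular $\|W\|_F^2\asymp R\Phi$, so part 4 gives the projection $\Lambda$ and its spectral description. Finally, $\langle WW^\top,\Pi\rangle\le\|W\|_F^2$ and $\|\Pi\|_F=\sqrt{K-1}$, while
$$
\|WW^\top\|_F\ge\frac{\|\Lambda W\|_F^2}{\sqrt{\operatorname{rank}\Lambda}} .
$$
This completes statement (4). ∎

**Proof of Theorem 4.3.** Lemmas B.1 and B.2 apply again, and give statement (3). Write $a(J)=\sum_{k\in J}a_k$, and define $a^\gamma(J)$ likewise. We identify $a^\gamma(J)$ by perturbing the weights.

Fix a small $\varepsilon$ of either sign. The $s_k$ are bounded on $J$, so we can define $s'$ by
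$$
\frac{s_k'}{1+s_k'}=\big(1+\varepsilon\mathbf 1_J(k)\big)\frac{s_k}{1+s_k}.
$$
Then $s_k'=s_k+\varepsilon s_k(1+s_k)+O(\varepsilon^2)$ on $J$. Formula (19) in Lemma C.2 turns $s'$ into a pair $(q',x')$ that satisfies (P1) and the bounds on $q,x$ in (P4). It gives
$$
q_k'=q_k\Big(1+\frac\varepsilon2\Big(\mathbf 1_J(k)-\frac{a(J)}{Nb}\Big)+O(\varepsilon^2)\Big).
$$
Lemma C.3 therefore applies to the corresponding matrices $X'$ and $A'$. Remove from $V$ the $o(n)$ samples with $|\sum_{k\in U}X'_{ki}|>r^{1/4}$. The derivation of (14) then applies to $q'$. With Lemma C.3(ii) and Lemma B.2(3), it gives
$$
\sum q'Y\gamma\le\tfrac12\|\tilde\Theta\|_F^2+o(\Phi)=\sum qY\gamma+o(\Phi).
$$
Use both signs of $\varepsilon$, bound the quadratic term by (12), and let $\varepsilon\to0$. We obtain
$$
a^\gamma(J)=\chi\,a(J)+o(\Phi),\qquad \chi=\frac{a^\gamma([K])}{Nb}.
$$

To find $\chi$, let $J_0$ consist of the labels with $1+s_k\ge(1+c)\nu$ and $\sigma_k\le D_0$. For a large constant $D_0$ we have $|J_0|\ge cK/2$, so $a(J_0)\gtrsim\Phi$. On $J_0$ we have $\zeta=1$ and $q^*-q\gtrsim q$. Lemma B.2(1) gives $a^\gamma(J_0)=a(J_0)+o(\Phi)$, so $\chi\to1$.

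Lemma B.2(3) now proves the norm formula. In particular $\|W\|_F^2\asymp R\Phi$, and statement (4) follows as before.

On $J$ we have $\mu q\asymp1$, so $q^*-q\gtrsim1/\mu-q$. Using Lemma B.2(1), the identity $a_k=r_kq_k\zeta_k$, and (P3),
$$
\sum_{k\in J,\,i}Y(1-\gamma)=\mu\sum_{k\in J}(\hat a_k-a_k^\gamma)+o(nr)=\sum_{k\in J}r_k(1-\zeta_k)+o(nr).
$$
By (12) we may replace $\gamma$ by $g$ on the left. Since $\log(1/\hat y)=R(1-g)$, this is the loss formula. ∎

## C Technical Lemmas

**Lemma C.1 (The general profile).** *Program (1) has a maximizer. With $a_v=\sum_uP_{uv}q_{uv}$, every maximizer satisfies (P1), (P2), (P4) and $\zeta\equiv1$. It is therefore admissible when $\mu=o(\sqrt r)$.*

*Proof.* **Existence.** Allow $x_v=0$, with $0/0=0$ and $q^2/0=\infty$ for $q\ne0$. The feasible set is then compact. The point $x\equiv1/2$, $q_{ki}=c_0/\sqrt{r_k}$ is feasible for a small constant $c_0>0$. So $\Phi\gtrsim\sum_k\sqrt{r_k}\asymp n\sqrt r$.

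Suppose a maximizer has $x_v=0$. Then $q_{uv}=0$ for all $u$. As $\Phi>0$, some $u$ on the opposite side has $x_u>0$. Set $x_v=\varepsilon$ and $q_{uv}=\eta\varepsilon$, and divide all variables by $1+P_{uv}\eta^2\varepsilon$. For small $\varepsilon$ the result is feasible, with value
$$
\frac{\Phi+P_{uv}\eta\varepsilon}{1+P_{uv}\eta^2\varepsilon}.
$$
This exceeds $\Phi$ if $0<\eta<1/\Phi$, a contradiction. Hence $x>0$.

**Identities.** Slater's condition holds. Write the Lagrange multipliers as $a_v'/2\ge0$. Stationarity in $q$ gives $q_{uv}(a_u'/x_v+a_v'/x_u)=1$. Stationarity in $x$ gives (P2) for $a'$. Together these force $q>0$ and $a'>0$, so every constraint is tight, which is (P1). Finally,
$$
a_v=\sum_uP_{uv}q_{uv}^2\Big(\frac{a_u'}{x_v}+\frac{a_v'}{x_u}\Big)=a_v'x_v+a_v'(1-x_v)=a_v' .
$$

**Sizes.** Put $t_v=a_vx_v\le a_v$. Then $q_{uv}=x_ux_v/(t_u+t_v)$. The definition of $a_v$ and (P2) become
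$$
a_v^2=\sum_u\frac{P_{uv}}{a_u}\,\frac{t_ut_v}{t_u+t_v}, \tag{17}
$$
$$
a_v=\sum_u\frac{P_{uv}}{a_u}\,\frac{t_u^2}{(t_u+t_v)^2}. \tag{18}
$$
For samples with $t_i\ge t_j$, (17) gives $a_j\le Ba_i$ and (18) gives $a_i\le B^2a_j$. So $a_i\asymp\Phi/N$ for all $i$.

Let $\bar x\le1$ be the mean of the $x_i$. Cauchy–Schwarz and (P1) give $a_k^2\le\sum_iP_{ki}x_i\le Br_k\bar x$. Comparing with $\sum_ka_k=\Phi\gtrsim\sum_k\sqrt{r_k}$ yields
$$
a_k\lesssim\sqrt{r_k},\qquad \Phi\asymp n\sqrt r,\qquad a_i\asymp\sqrt r,\qquad \bar x\gtrsim1 .
$$
Thus a fixed proportion of the samples have $t_i\asymp\sqrt r$. Restrict to these samples in (18) if $t_k\le\sqrt r$, and in (17) otherwise. In either case $a_k\gtrsim\sqrt{r_k}$.

Now (17) gives $a_v^2\le t_v\sum_uP_{uv}/a_u$, and hence $t_v\gtrsim\sqrt r$ for every $v$. So $t_i\asymp\sqrt r$ for all samples. Then (18) gives $t_k\asymp\sigma_k\sqrt r$. The bounds on $x$ and $q$ follow. ∎

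**Lemma C.2 (The explicit profile).** *For fixed $\nu\ge0$, equation (2) has a unique solution. There is $x$ such that the quantities in (3) satisfy (P1), (P2), (P4), and*
$$
\zeta_{ki}=\frac{(1+s_k)^2}{\max\{\nu,1+s_k\}^2},\qquad \sum_ka_k=Nb.
$$
*The profile is admissible if $\nu=0$ and $\mu=o(\sqrt r)$, or if $\nu>0$ and $\mu=b\nu^2$. In the latter case $\zeta_{ki}$ equals the $\zeta_k$ of Theorem 4.3.*

*Proof.* The left side of the first equation in (2) increases continuously from $0$ to $\infty$. So $\sum_ks_k^2$ decreases continuously from $\infty$ to $0$ as $\tau$ grows. This gives existence and uniqueness.

For *any* positive vector $s$, the choice
$$
x_k=\frac1{1+s_k},\qquad x_i=x_0:=\Big(1+\frac1N\sum_ks_k\Big)^{-1},\qquad q_k^2=\frac{x_0s_k}{r_k(1+s_k)} \tag{19}
$$
satisfies (P1), by substitution. For the solution of (2), this agrees with (3), with $x_0=\tau/b^2$ and $a_k=bx_0s_k(1+s_k)$.

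At a label, both sides of (P2) equal $bx_0s_k/(1+s_k)$. At a sample, (P2) is equivalent to $\sum_ks_k^2=N$. This identity also gives $\sum_ka_k=Nb$.

Moreover $\zeta_{ki}=q_kb(1+s_k)^2$, which is the stated formula and gives (P3). We have $1+s_k<\nu$ exactly when $r_k<r_\star$. In that case (2) reads $(1+s_k)^{-1}=1-r_k/(\tau\nu^4)$, which gives the expression for $\zeta_k$.

For (P4), note that $r_k/\tau\asymp s_k+s_k^4$. Hence $N=\sum_ks_k^2\lesssim K\sqrt{r/\tau}$. On the other hand, $\min_ks_k^2\le N/K$ gives $r/\tau\lesssim1$. Thus $\tau\asymp r$, $s_k\asymp\sigma_k$ and $b\asymp\sqrt r$, and (P4) follows. ∎

**Lemma C.3 (Spectral estimates).** *Suppose $(q,x)$ satisfies (P1) and the bounds on $q,x$ in (P4). With probability tending to one, (i) and (ii) hold simultaneously for all families $\Theta=(\theta_v)$ of vectors in a Hilbert space, and (iii) holds for any given sequence $\varepsilon\to0$.*

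*(i) $\sum_v\|(A\Theta)_v\|\lesssim\sqrt n\,\|\Theta\|_F$.*

*(ii) $\langle\Theta,A\Theta\rangle\le\|\Theta\|_F^2+o(n)\max_v\|\theta_v\|^2$.*

*(iii) Only $o(n)$ eigenvalues of $A$ have modulus at least $1-\varepsilon$.*

*Proof.* **(i)** Row $v$ has total variance at most $1$ and entries $O(1/\mathbb E\hat a_v)$. For a fixed sign vector $y$, Bernstein's inequality shows that $\min\{|(Ay)_v|,4\mathbb E\hat a_v\}$ is subgaussian with a uniform constant. Rows on the same side are independent. By Chernoff's bound on each side and a union bound, the squares of these minima sum to $O(n)$ for all $2^n$ choices of $y$.

Let $\beta_v=\sum_u|A_{uv}|$, so that $\mathbb E\beta_v\le2\mathbb E\hat a_v$. If $|(Ay)_v|>4\mathbb E\hat a_v$, then $|(Ay)_v|\le\beta_v\le2(\beta_v-\mathbb E\beta_v)$. The centered $\beta_v$ have bounded fourth moments and are independent on each side. By Chebyshev's inequality their squares sum to $O(n)$.

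Hence $\|Ay\|_2\lesssim\sqrt n$ for all sign vectors. By duality, $\|Az\|_1\lesssim\sqrt n\|z\|_2$ for all $z$. Take $z_v=\langle\theta_v,\xi\rangle$ with $\xi$ standard Gaussian, and average over $\xi$.

**(ii)** We first show that
$$
\Psi:=\max_{y\in[-1,1]^n}\big(y^\top Ay-\|y\|^2\big)=o(n).
$$
By (i), restricting to a grid $\mathcal G\ni0$ of fixed mesh $\delta$ changes the maximum by $O(\delta n)$. For fixed $t>0$, the grid maximum is within $t^{-1}\log|\mathcal G|$ of
$$
\Psi_t(A)=t^{-1}\log\sum_{y\in\mathcal G}\exp\big(t(y^\top Ay-\|y\|^2)\big).
$$
The third derivative of $\Psi_t$ in any one entry is $O(t^2)$. Let $G$ be the Gaussian matrix with the same entry variances as $A$. Replacing entries one at a time and using Taylor's formula gives
$$
|\mathbb E\Psi_t(A)-\mathbb E\Psi_t(G)|\lesssim t^2nr^{-1/2}=o(n).
$$
The grid maximum for $G$ is at most $n(\|G\|_{\rm op}-1)_+$. This has mean $o(n)$, by (P1) and Lemma D.1(a). Letting $t\to\infty$ shows that the nonnegative grid maximum for $A$ has mean $o(n)$. Markov's inequality and $\delta\to0$ give $\Psi=o(n)$.

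To pass to vectors, we use the truncation argument from the classical proof of Grothendieck's inequality (Vershynin, 2018, §3.5). Normalize $\max_v\|\theta_v\|=1$. Let $z_v=\langle\theta_v,\xi\rangle$, and let $z_v'$ be $z_v$ clipped to $[-M,M]$. Then $\|z_v-z_v'\|_{L^2}\le2/M$. Applying (i) in $L^2$ gives
$$
\langle\Theta,A\Theta\rangle=\mathbb E_\xi\,z^\top Az\le\mathbb E_\xi\,z'^\top Az'+O(n/M)\le\|\Theta\|_F^2+M^2\Psi+O(n/M).
$$
Let $M\to\infty$ slowly.

**(iii)** Fix $j$. By (6), $\mathbb E\operatorname{Tr}A^{2j}$ equals, up to $o(n)$, the contribution of closed walks that traverse each edge of a tree exactly twice. This is at most the total weight of rooted plane trees with $j$ edges whose nodes are mapped to vertices, where an edge $uv$ has weight $P_{uv}q_{uv}^2$.

Let $z_v^{(h)}$ be the total weight of such trees, of any size, with root $v$ and height at most $h$. Then
$$
z_v^{(0)}=1,\qquad z_v^{(h+1)}=\sum_{p\ge0}\Big(\sum_uP_{uv}q_{uv}^2z_u^{(h)}\Big)^p .
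$$
By (P1) and induction, $z_v^{(h)}\le1/x_v$. Hence, for every fixed $L\ge2$,
$$
\sum_{j=1}^L\mathbb E\operatorname{Tr}A^{2j}\le\sum_v\frac1{x_v}+o(n)\le Cn,
$$
with $C$ independent of $L$. An eigenvalue of modulus at least $1-1/L$ contributes at least $L/16$ to the sum of traces. The expected number of such eigenvalues is thus at most $16Cn/L$. Since $L$ is arbitrary, (iii) follows. ∎

## D Standard Tool Lemmas from Prior Work

**Lemma D.1.** *Let $M$ be a symmetric $n\times n$ matrix with zero diagonal and independent centered entries above the diagonal, of variance $O(1/n)$. Suppose there are $x_v>0$ with $x_v+\sum_u\operatorname{Var}(M_{uv})/x_u\le1$ for all $v$.*

*(a) If $M$ is Gaussian, then for all $t\ge0$,*
$$
\mathbb P\big(\|M\|_{\rm op}>1+Cn^{-1/4}(\log n)^{3/4}+Cn^{-1/2}t\big)\le e^{-t^2}.
$$

*(b) If the entries are bounded by a deterministic $o(\log^{-2}n)$, then $\|M\|_{\rm op}\le1+o(1)$ with probability tending to one.*

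Part (a) specializes Corollary 2.2 of Bandeira et al. (2023). Part (b) specializes their Theorem 1.4 at $t=2\log n$; that theorem rests on Brailovskaya and van Handel (2024). In both cases the norm of the free model is at most $1$, by Lehner's formula (Lemma 2.4 of Bandeira et al.) with the test matrix $\operatorname{diag}(1/x_v)$.
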